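# Ideal Denoising without orthogonality: a computational barrier for wavelet packets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $y_i=s_i+z_i$, $i=1,\dots,n$, where $n=2^m$ and $(z_i)$ is standard Gaussian white noise. Let $\mathcal D$ be the dictionary of all Haar–Walsh wavelet packets, and define the ideal atomic risk

$$\mathcal R(s,\mathcal D)=\min_\theta\ \Big\|s-\sum_{a\in\mathcal D}\theta_a a\Big\|_2^2+\#\{a:\theta_a\ne0\}.$$

Donoho and Johnstone showed that when the vectors used must come from one orthonormal basis of the library, a fast algorithm attains this risk within a logarithmic factor. Without that restriction, exhaustive search does equally well. We show that efficient algorithms do not.

*Theorem: Assume that random sparse linear equations modulo 2 with noise are hard (Hypothesis H below). Then for every polynomial-time estimator $\hat s$ there is a signal $s$, an exact linear combination of at most $n\,e^{-c(\log n)^{1/4}}$ spikes and Walsh functions, with*

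$$E\|\hat s-s\|_2^2\ge(1-o(1))\,n.$$

On such signals the estimator is no better than the raw data, and it misses the ideal risk by more than any power of $\log n$. The estimator may have any form, and may use unlimited precomputation on the dictionary.

For Basis Pursuit we need no hypothesis. It misses the ideal risk by a power of $n$ on sums of $n^{1/2+\epsilon}$ spikes and sinusoids, however it is tuned, reweighted or polynomially enlarged. The exponent $1/2$ is sharp.

**Key Words.** Wavelet Packets. Spikes and Sinusoids. Oracle Inequalities. Basis Pursuit. Square-root Bottleneck. Noisy Parity.

## 1 Introduction

Consider the model

$$y=s+z,\qquad z\sim N(0,I_n),\qquad n=2^m,\tag{1}$$

with risk $R(\hat s,s)=E\|\hat s-s\|_2^2$. Donoho and Johnstone [14] proved that one can de-noise almost as well as an oracle who knows the best orthonormal basis for $s$ in a large library. The price depends only on the number of distinct vectors in the library. For wavelet packets, their estimator is computed in $O(n\log n)$ operations by the best-basis algorithm [11].

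A sum of clicks and tones has a short expansion in wavelet packets, but its terms are not orthogonal. Such signals motivated Matching Pursuit [23] and Basis Pursuit [10], which search the same table of vectors with no orthogonality constraint. Dropping the constraint has no statistical cost, since the number of vectors is unchanged. The question is whether the stronger oracle can still be mimicked by a feasible algorithm.

Sparse regression is known to be hard in several senses, but the proofs construct special dictionaries for the purpose. They leave open that a dictionary as regular as wavelet packets is tractable. Here we show that it is not, under a hardness assumption about random equations which makes no reference to the dictionary.

## 2 Ideal De-noising in a library and in a dictionary

We recall the setting of [14]. In an orthonormal basis $\mathcal B$ the ideal risk is $\mathcal R(s,\mathcal B)=\sum_i\min(s_i[\mathcal B]^2,1)$. In a library $\mathcal L$ it is $\mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B)$. If $\mathcal L$ has polynomially many vectors, thresholding in an empirical best basis gives, with high probability,

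$$\|\hat s-s\|_2^2\le C\log n\cdot\mathcal R^*(s,\mathcal L).\tag{2}$$

Let $\mathcal D$ be the set of all vectors occurring in $\mathcal L$, and define $\mathcal R(s,\mathcal D)$ as in the abstract. For a single basis the two definitions agree, so $\mathcal R(s,\mathcal D)\le\mathcal R^*(s,\mathcal L)$. The complexity argument of [14] counts vectors and makes no use of their orthogonality. Penalized least squares over all subsets of $\mathcal D$ accordingly satisfies

$$R(\hat s,s)\le C\log n\cdot(1+\mathcal R(s,\mathcal D));\tag{3}$$

see [4] for the bound in expectation.

From now on $\mathcal L$ is the wavelet packet library built from the Haar filter. Then $\mathcal D$ consists of the Walsh bases of all dyadic intervals. In particular it contains the *spikes*, which form the natural basis, and the *Walsh functions* $x\mapsto(-1)^{\xi\cdot x}$, where indices are read in binary as $x\in\mathbb F_2^m$.

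For spikes together with Walsh functions, or with sinusoids [13], Basis Pursuit De-Noising has squared error $O(k\log n)$ on every signal with $k\le c\sqrt n$ terms [7]. This restriction is the *square-root bottleneck*. For random supports and signs, $k$ may be as large as $cn/\log n$ [8]. Inequality (3) covers every $k$ and every signal.

## 3 Ideal De-noising by efficient algorithms

Call an estimator *efficient* if it is computed by randomized circuits of size polynomial in $n$, from data rounded to polynomially many binary digits. This includes all polynomial-time algorithms. It also allows arbitrary precomputation, provided its result has polynomial size.

Our assumption concerns random linear equations modulo 2. For an integer $\ell$ put

$$N=2^\ell,\qquad \Gamma=(\mathbb F_2^\ell)^\ell,\qquad q=\#\Gamma=N^\ell.$$

A *secret* consists of $\ell$ independent uniformly random tables $f_j:\mathbb F_2^\ell\to\{0,1\}$. For $t=(t_1,\dots,t_\ell)\in\Gamma$ let

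$$V(t)=f_1(t_1)+\dots+f_\ell(t_\ell).$$

A *noisy parity* at $t$ is $V(t)\bmod2$, flipped independently with probability $N^{-\gamma}$.

**Hypothesis H.** *There is $\gamma\in(0,1/4)$ such that, for every $C$ and all large $\ell$, the following holds. Given $\lfloor q^\gamma\rfloor$ independent uniform points of $\Gamma$, no circuit of size $2^{C\ell^4}$ distinguishes their noisy parities from independent fair bits with advantage $N^{-\gamma}$.*

This is the noisy XOR, or sparse LPN, assumption, which goes back to Feige [15] and Alekhnovich [1]. We take logarithmically many variables per equation; compare [3, 12]. The usual form allows arbitrary $\ell$-subsets of the $\ell N$ variables. It implies ours, with a smaller $\gamma$, because an equation has one variable from each table with probability at least $e^{-\ell}$.

Hypothesis H asks only for quasi-polynomial hardness in $N$. This far below the spectral threshold of $q^{1/2}$ equations, the known attacks take time $\exp(N^{\Omega(1)})$. See [26] for algorithms and [20] for sum-of-squares lower bounds.

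**Theorem 1** *Assume H. There is $c>0$ such that, for every efficient estimator and all large $n=2^m$, some signal $s\in[0,n]^n$ is a linear combination of at most*

$$k=n\exp\{-c(\log n)^{1/4}\}$$

*spikes and Walsh functions and satisfies*

$$R(\hat s,s)\ge(1-o(1))\,n.\tag{4}$$

Since $\mathcal R(s,\mathcal D)\le k$, no efficient estimator obeys (3), even with $\log n$ replaced by $(\log n)^{100}$. The bound (4) cannot be raised, because $\hat s=y$ has risk $n$. Note that $s$ is a sum of just two signals, each of which is de-noised to squared error $O(k\log n)$ by (2).

The failure is not confined to signals with nearly $n$ terms. Fix $\alpha\in(0,1]$ and apply the theorem on a dyadic interval of length $2^{\lfloor\alpha m\rfloor}$, whose Walsh basis lies in $\mathcal D$. The data outside the interval serve only as random bits. The same gap, with a smaller $c$, then occurs among sums of fewer than $n^\alpha$ wavelet packets.

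Our second result is unconditional. Let $\mathcal A$ be any finite collection of vectors in $\mathbb R^n$. Their lengths are arbitrary, so weights are allowed. *Basis Pursuit De-Noising in $\mathcal A$* is $\hat s_\lambda=\sum_a\hat\theta_a a$, where $\hat\theta$ minimizes

$$\tfrac12\Big\|y-\sum_{a\in\mathcal A}\theta_a a\Big\|_2^2+\lambda\|\theta\|_1.$$

By *waves* we mean either the Walsh basis or the real Fourier basis.

**Theorem 2** *For every $\alpha\in(1/2,1]$ and every $C$ there is $\delta>0$ such that the following holds for all large $n=2^m$. For every $\mathcal A$ with $\#\mathcal A\le n^C$, some linear combination $s$ of at most $n^{\alpha-2\delta}$ spikes and waves satisfies*

$$P\big(\|\hat s_\lambda-s\|_2^2\ge n^{\alpha-\delta}\ \text{ for all }\lambda>0\big)\ge1/20.\tag{5}$$

So the square-root bottleneck marks the exact exponent at which $\ell^1$ de-noising ceases to be near-ideal. Adding polynomially many well-chosen atoms does not move it, and neither does an oracle for $\lambda$.

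## 4 Proof by a Masking Argument

We prove Theorem 1. A parity agrees at most points with a short sum of Walsh functions. By H its noisy values look random, but only on a sparse random set of points. We shall cover almost all indices by such sets, giving each set its own secrets. The values which a short sum takes outside its own set will be hidden under much larger values belonging to other sets.

Throughout, $\ell$ is large. Simulations are carried to polynomially many digits, and we ignore the exponentially small errors this causes.

**Lines.** Put

$$b=\lceil12/\gamma\rceil,\qquad u=\lceil(1-\gamma)\ell^2/b\rceil+1,\qquad J=2^{b+1}u,\qquad p=2^{-bu}q,$$

where $\ell$ is the largest integer with $J\ell^2\le m$. Then $\ell\asymp m^{1/4}$. Also $2^{-2b}q^\gamma\le p\le q^\gamma/2$ and $8^u\le64q^{\gamma/4}$, so

$$\binom Ju\le(eJ/u)^u\le8^uq/p\le q^{1-2\gamma/3}.\tag{6}$$

Split $x\in\mathbb F_2^m$ into coordinates $x_1,\dots,x_J\in\Gamma$ and some leftover bits. For $I\subset\{1,\dots,J\}$ with $\#I=u$, a *line in direction $I$* is the set obtained from a base point by adding the same $t\in\Gamma$ to every coordinate in $I$. We fix a base point on each line, and use $t$ to identify the line with $\Gamma$. By (6) there are at most $n$ lines.

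Choose sets $A_1,\dots,A_J\subset\Gamma$, including each element in each set independently with probability $2^{-b}$. Coordinate $j$ of $x$ is *marked* if $x_j\in A_j$. The *level* of $x$ is its number of marked coordinates.

On a line $L$ in direction $I$, the coordinates outside $I$ are constant. The *level* of $L$ is $u$ plus the number of these that are marked. Call $L$ *active* if no coordinate $j\notin I$ with $j<\max I$ is marked. The *core* $L^*$ is the set of points of $L$ at which all coordinates in $I$ are marked.

We need three observations.

**L1.** *The cores of the active lines partition the points of level at least $u$.* Indeed, for $x\in L$, the line $L$ is active with $x\in L^*$ exactly when $I$ consists of the first $u$ marked coordinates of $x$.

**L2.** *If $L$ is active and $x\in L^*$, every other active line through $x$ has a higher level than $L$.* Points in the core of a line have the level of that line, and its other points have lower levels. Now apply L1.

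**L3.** *Given that $L$ is active, each of its points belongs to $L^*$ independently with probability $p/q$.* Activity depends only on the $A_j$ with $j\notin I$, while each coordinate in $I$ runs once through $\Gamma$ along $L$.

**Candidates.** Let $a,\dots,a+r$ be the integers within $\gamma\ell/4$ of $\ell/2$, so $r\le\gamma\ell/2$. Let $\pi$ be the polynomial of degree at most $r$ with $\pi(v)=v\bmod2$ at these integers. Newton's formula gives

$$\pi(v)=\sum_{i\le r}c_i\binom{v-a}{i},$$

with integers $|c_i|\le2^i$. Hence on $\{0,\dots,\ell\}$ the polynomial is integer-valued, and $|\pi|\le\sum_{i\le r}2^i2^{\ell+i}\le N^2$. For each $t$ the variable $V(t)$ is Binomial$(\ell,1/2)$, so Hoeffding's inequality gives

$$P\big(\pi(V(t))\ne V(t)\bmod2\big)\le2e^{-\gamma^2\ell/8}.\tag{7}$$

The function $\pi(V(t))$ is a sum of terms, each depending on at most $r$ of the blocks $t_j$. Its Walsh spectrum therefore lies in the set $\Xi\subset\Gamma$ of frequencies with at most $r$ nonzero blocks, and

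$$\#\Xi\le2^\ell N^r\le Nq^{\gamma/2}.\tag{8}$$

Give an active line $L$ the number of digits

$$B=\ell^2\,(J+1-\operatorname{level}(L)),\qquad\text{so that }\ell^2\le B\le m.$$

A *candidate* for $L$ is a pair $(g,M)$ made from $B$ fresh independent secrets, with sums $V_0,\dots,V_{B-1}$:

$$g(t)=\sum_{i<B}2^i\pi(V_i(t))\quad(t\in L),\qquad M(t)=\sum_{i<B}2^i\,Y_i(t)\quad(t\in L^*).$$

Here $Y_i(t)$ is a noisy parity of the $i$-th secret. Thus $|g|\le N^22^B$, and each single value $M(t)$ is uniform on $\{0,\dots,2^B-1\}$.

The *fallback* for $L$ is the pair with $g=0$ and with all values $M(t)$ independent and uniform on that set.

**The signal.** We build an integer vector $S$ and put $s=S/\ell$. Set $S=0$ at points of level less than $u$. Then take the active lines in order of decreasing level, breaking ties by a fixed rule. For each line choose a pair $(g_L,M_L)$, as described below, and set

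$$S(x)=\big(H(x)+M_L(x)\big)\bmod2^B,\qquad x\in L^*.\tag{9}$$

Here $H(x)$ is the sum of $g_{L'}(x)$ over the other active lines $L'$ through $x$. By L2, these lines have already been treated, and each has at most $B-\ell^2$ digits. There is at most one in each direction, so by (6)

$$|H(x)|\le q^{1-2\gamma/3}\,N^2\,2^B/q\le2^B/N.\tag{10}$$

The choice of pairs uses the estimator. Clip each $\hat s_x$ to $[y_x-\ell,\,y_x+\ell]$, and let $\rho(s)$ be the risk of the clipped estimator. Clipping can increase an error only when $|z_x|>\ell$, and then the clipped error is at most $2|z_x|$. So, uniformly in $s$,

$$\rho(s)\le R(\hat s,s)+o(n),\qquad \rho(s)\le4\ell^2n.\tag{11}$$

The clipped loss also has standard deviation at most $4\ell^2n$.

A partly built $S$ can be completed by giving each remaining point an independent uniform value in its range $\{0,\dots,2^B-1\}$. Its *score* is the mean of $\rho(S/\ell)$ over this completion. We estimate scores by averaging the loss over $n^4$ fresh simulations of the completion and the noise. These estimates are unbiased, with standard deviation at most $4\ell^2/n$.

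Put $\kappa=\gamma^2/20$ and $K=\lceil N^\kappa\rceil$. At line $L$, draw $K$ candidates and one fallback, and estimate the score to which each would lead through (9). Choose the pair with the highest estimate, preferring candidates in case of a tie.

Theorem 1 follows from two bounds on the resulting random signal.

**Risk Bound.** $E\rho(s)\ge(1-o(1))\,n$.

**Sparsity Bound.** *There is a combination $W$ of at most $n/N$ Walsh functions with*

$$E\,\#\{x:S(x)\ne W(x)\}\le6nN^{-\kappa}.$$

Indeed, by Markov's inequality, $S-W$ has more than $nN^{-\kappa/2}$ nonzero entries with probability at most $6N^{-\kappa/2}$. By (11) this event contributes $o(n)$ to $E\rho(s)$. Some realization of $s$ therefore has at most $n/N+nN^{-\kappa/2}$ terms and satisfies (4). Since $\log N\asymp(\log n)^{1/4}$, the theorem follows.

**Proof of the Risk Bound.** The level of a point is binomial with mean $2u$. It is less than $u$ with probability at most $e^{-u/4}\le1/N$.

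Consider the completion before any line has been treated. Given the marks, its coordinates are independent. Each coordinate of level at least $u$ is uniform on a grid of spacing $1/\ell$ with at least $2^{\ell^2}$ points. The posterior law of such a coordinate is $N(y_x,1)$ restricted to the grid.

By Riemann sums, the posterior variance tends to 1 uniformly over those $y_x$ which lie at least $\ell$ inside the ends of the grid. This has probability tending to 1. No estimator improves on the Bayes risk, so the expected initial score is at least $(1-o(1))n$.

If the fallback were used at $L$, the values (9) would be independent and uniform, whatever $H$ is. So the expected score of the fallback equals the current score. The chosen pair has an estimate at least as high as that of the fallback. Each step therefore lowers the expected score by at most the sum of the mean absolute estimation errors, which is at most $(K+1)\cdot4\ell^2/n$.

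There are at most $n$ steps, so the total decrease is $o(n)$. The final score is $\rho(s)$. ∎

**Proof of the Sparsity Bound.** Let $W=\sum_Lg_L$, summed over the active lines, with $g_L$ extended by zero outside $L$.

For a line in direction $I$, the Walsh coefficient of $g_L$ at frequency $\xi$ is a multiple of its coefficient, as a function on $\Gamma$, at $\sum_{j\in I}\xi_j$. It vanishes unless this sum lies in $\Xi$. So all lines of one direction together use at most $\#\Xi\cdot n/q$ frequencies. By (6) and (8), $W$ uses at most $Nq^{-\gamma/6}n\le n/N$.

On the core of an active line, $W=H+g_L$. Comparing with (9), we see that $S(x)\ne W(x)$ can occur in only three ways.

(i) The level of $x$ is less than $u$. This has probability at most $1/N$.

(ii) The point lies in $L^*$, and one of the $K$ candidates for $L$ has $M(x)\ne g(x)$ or $H(x)+M(x)\notin[0,2^B)$. By (7) and (10), this has probability at most

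$$K\big(mN^{-\gamma}+2me^{-\gamma^2\ell/8}+1/N\big)=o(N^{-\kappa}).$$

(iii) The point lies in $L^*$, and the fallback is chosen at $L$. By L3, $\#L^*$ exceeds $2p$ with probability at most $e^{-p/3}$. By Lemma 3 below, the expected number of such points is at most

$$\sum_LP(L\text{ active})\,\big(2p\cdot2/K+qe^{-p/3}\big)\le\frac5K\sum_LP(L\text{ active})\,p\le\frac{5n}K.$$

The last step holds because, by L1 and L3, the sum is the expected total size of disjoint sets.

Adding the three contributions gives the bound. ∎

Hypothesis H enters only in the next lemma.

**Lemma 3** *For every line $L$, given that $L$ is active, the fallback is chosen at $L$ with probability at most $2/K$.*

**Proof.** Suppose we are given $2p$ independent uniform points of $\Gamma$ and $m$ strings of labels for them. Either all labels are fair bits, or the strings are noisy parities of $m$ independent secrets. We can pass from one case to the other by changing one string at a time, generating the others ourselves. So by H, a circuit of size $2^{O(\ell^4)}$ distinguishes the two cases with advantage at most $mN^{-\gamma}$.

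Consider the following test.

1. Draw $Z\sim\text{Binomial}(q,p/q)$. Reject if $Z>2p$, or if the first $Z$ given points are not distinct.
2. Draw $A_1,\dots,A_J$ conditionally on $L$ being active and having these $Z$ points as its core. Activity prescribes a few indicators with $j\notin I$. The core imposes a separate condition on $u$ indicators for each $t$. So this sampling is easy.
3. Run the construction up to line $L$. There, take the digits of the fallback's $M$ from the first $B$ given strings.
4. Accept if the fallback is chosen.

The test has size $n^{O(1)}=2^{O(\ell^4)}$.

If the labels are fair bits, then by L3 the test reproduces the construction conditioned on $L$ being active, unless it rejects in step 1. That rejection has probability at most $e^{-p/3}+q^{-1/2}$.

If the labels are noisy parities, the fallback's $M$ has the law of one more independent candidate's $M$, given everything that precedes it. The score of a pair depends only on its $M$. So the $K+1$ estimates are exchangeable, and the fallback's is strictly the highest with probability at most $1/(K+1)$.

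The probability in the lemma is therefore at most

$$\frac1{K+1}+mN^{-\gamma}+e^{-p/3}+q^{-1/2}\le\frac2K.\qquad∎$$

## 5 Proof by Frequency Modulation

We prove Theorem 2. Put $\nu=2^{\lfloor\alpha m\rfloor}$ and $\epsilon=1-1/(2\alpha)$. Let $c=c(\epsilon)$ be the constant of Lemma 4 below. Choose an integer $d\ge2$ so large that

$$C/d<\delta:=\tfrac13\min\big(\alpha c/\log^2d,\ \alpha-\tfrac12\big).$$

Take the vectors $v,w\in\mathbb R^\nu$ of Lemma 4. Place them on a subgroup of order $\nu$ of the index group, with zeros elsewhere. Each wave on the subgroup is a combination of at most $n/\nu$ waves on the whole group. So $w$ is a combination of at most $\nu^\epsilon n/\nu\le4\sqrt n$ waves.

Let $v^0$ equal $v$ where $|v-w|>1$, and $w$ elsewhere. Both $\|v-v^0\|_2^2$ and the number of spikes in $v^0-w$ are at most

$$\Delta=\sum_x\min\big((v_x-w_x)^2,1\big).$$

With probability at least $0.99$ we have $\Delta\le300\,n^{\alpha-3\delta}$. In that case the signal $s=\sqrt n\,v^0$ has at most $n^{\alpha-2\delta}$ terms.

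Put $\mu=n^{\alpha-\delta}$, and suppose that (5) fails for every signal this sparse. Then, with probability at least $0.9$ over $s$ and $z$, some $\lambda$ gives an error $h=\hat s_\lambda-s$ with $\|h\|_2^2<\mu$. By continuity we may take $\lambda$ to be the first such rational in a fixed list. Let $\lambda_0$ be its conditional median. The parts $F_-$ and $F_+$ of this event on which $\lambda\le\lambda_0$ and $\lambda\ge\lambda_0$ each have probability at least $0.45$.

The residual $e=y-\hat s_\lambda=z-h$ is the projection of $y$ onto

$$P_\lambda=\{\zeta:|\langle\zeta,a\rangle|\le\lambda\text{ for all }a\in\mathcal A\}.$$

Hence

$$\langle\zeta-e,\ s+h\rangle\le0\qquad\text{for all }\zeta\in P_\lambda.\tag{12}$$

We construct a vector $\zeta$ which violates (12). Define the matrices

$$T=E[1_{F_-}ez^\top]=T_1-T_2,\qquad T_1=E[1_{F_-}zz^\top],\qquad T_2=E[1_{F_-}hz^\top].$$

The $z_x$ are orthonormal random variables. So Bessel's inequality gives $\|T^\top a\|_2\le\lambda_0$ for $a\in\mathcal A$, and $\|T_2\|_{\rm Frob}^2\le\mu$. Since $P(|z_1|\le1/4)<0.2$ and $P(F_-)\ge0.45$, we also have $I/64\preceq T_1\preceq I$.

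Put $\Lambda^2=2d\,(200n^C)^{1/d}$. Each of the following events has probability at least $0.99$:

- $|\langle Tv,a\rangle|\le\Lambda\lambda_0$ for all $a\in\mathcal A$. Lemma 4(b) and Khintchine's inequality give $E\langle v,\phi\rangle^{2d}\le2(2d)^d\|\phi\|_2^{2d}$ for fixed $\phi$. Take $\phi=T^\top a$ and use a union bound.
- $\|T_2v\|_2\le10\sqrt\mu$. Lemma 4(b) gives $E\|T_2v\|_2^2\le\mu$.
- $\|v\|_2^2\ge\nu/4$. Lemma 4(b) gives $E(\|v\|_2^2-\nu/2)^2\le\nu/4$.
- $\|z\|_2\le2\sqrt n$ and $|\langle z,v^0\rangle|\le10\|v^0\|_2$.

Take an outcome in $F_+$ at which these four events and the bound on $\Delta$ all hold. There $\zeta=Tv/\Lambda$ lies in $P_{\lambda_0}\subset P_\lambda$. Both $\Delta$ and $\mu$ are $o(\nu)$, so $\|v^0\|_2$ and $\|\zeta\|_2$ are at most $2\sqrt\nu$, and

$$\langle Tv,v^0\rangle\ge\|v\|_2^2/64-\|v\|_2\|v-v^0\|_2-10\sqrt\mu\,\|v^0\|_2\ge\nu/300.$$

Dividing (12) by $\sqrt n$ now gives

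$$\frac\nu{300\Lambda}\le\langle\zeta,v^0\rangle\le\langle z-h,v^0\rangle+\frac{\|e-\zeta\|_2\,\|h\|_2}{\sqrt n}=O(\sqrt{\mu\nu}).$$

So $\mu$ is at least a constant times $n^{\alpha-C/d}$. This contradicts $C/d<\delta$, and Theorem 2 follows.

**Lemma 4** *For $\epsilon\in(0,1)$ there is $c>0$ with the following property. For every integer $d\ge2$ and all large dyadic $\nu$, there are random vectors $v\in[-1,1]^\nu$ and $w$, with $w$ a combination of at most $\nu^\epsilon$ waves, such that:*

*(a)* $\ E\sum_x\min((v_x-w_x)^2,1)\le3\nu^{1-c/\log^2d}$.

*(b) Let $v'_x=\sin U_x$, with the $U_x$ independent and uniform on $[0,2\pi]$. For every real polynomial $Q$ whose monomials each involve at most $d$ coordinates,*

$$|EQ(v)^2-EQ(v')^2|\le(4/\nu)\,EQ(v')^2.$$

**Proof.** Scale the waves to have mean square 1, so that they are bounded by $\sqrt2$. For a uniformly chosen wave $\psi$ we have $E\psi(x)\psi(x')=1_{\{x=x'\}}$. Put $D=\lceil400d^2\log\nu\rceil$. By Hoeffding's inequality and a union bound, there exist waves $\psi_1,\dots,\psi_D$ with

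$$\Big|\frac1D\sum_i\psi_i(x)\psi_i(x')-1_{\{x=x'\}}\Big|\le\frac1{4d}\qquad\text{for all }x,x'.\tag{13}$$

With $g_i$ independent standard normal variables, set

$$G=\sqrt{8\log\nu/D}\ \sum_ig_i\psi_i,\qquad v=\sin G.$$

For (a), put $\beta=c_1/\log d$ and $r=\lceil\beta\log\nu\rceil$. Let $w$ be the Taylor polynomial of the sine of order $r$, evaluated at $G$. A product of two waves is a combination of at most two waves. So the number of waves in $w$ is at most

$$2^r\binom{D+r}r\le(2200\,d^2/\beta)^{2\beta\log\nu}\le\nu^\epsilon,$$

provided $c_1$ is small enough in terms of $\epsilon$ alone.

Where $|G_x|\le r/8$, Taylor's theorem gives $|v_x-w_x|\le e^{-r}$. By (13), $G_x$ has variance at most $9\log\nu$, so $P(|G_x|>r/8)\le2\nu^{-\beta^2/1152}$. This proves (a), with $c=c_1^2/1152$.

For (b), write $Q(\sin\theta)=\sum_jq_je^{i\langle j,\theta\rangle}$, where each $j\in\mathbb Z^\nu$ has at most $d$ nonzero entries. Then $EQ(v')^2=\sum|q_j|^2$, while

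$$EQ(v)^2=\sum_{j,j'}q_j\overline{q_{j'}}\ Ee^{i\langle j-j',G\rangle}.$$

If $\omega$ has at most $2d$ nonzero entries, (13) gives $\operatorname{Var}\langle\omega,G\rangle\ge4\|\omega\|_2^2\log\nu$. Hence $0<Ee^{i\langle\omega,G\rangle}\le\nu^{-2\|\omega\|_2^2}$. Using $2|q_jq_{j'}|\le|q_j|^2+|q_{j'}|^2$, we bound the terms with $j\ne j'$ by $\sum|q_j|^2$ times

$$\sum_{\omega\in\mathbb Z^\nu\setminus\{0\}}\nu^{-2\|\omega\|_2^2}\le(1+3\nu^{-2})^\nu-1\le4/\nu.\qquad∎$$

## 6 Discussion

1. *Variations.* Lemma 4 also gives an unconditional low-degree bound in the sense of [28]. Let $y=v+z$, and apply (b), for each fixed $z$, to the coordinates of $\hat s(y)-v$. Every estimator which is a polynomial of degree at most $d$ then has mean loss at least $(1-4/\nu)$ times the Bayes risk for the independent prior $v'$. That risk is a constant times $\nu$, while the mean ideal risk is a smaller power of $\nu$.

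2. *Improved results.* Theorem 1 is conditional, and its gap is smaller than every power of $n$. The loss comes from using about $\log q$ coordinates of $\log q$ bits each. We have not proved a polynomial gap against all efficient estimators. Nor have we proved Theorem 1 for sinusoids or for packets with smooth filters. In the dictionary of spikes and Walsh functions alone, it applies only at sparsity $n^{1-o(1)}$. Theorem 2 reaches down to $n^{1/2+\epsilon}$, but only for $\ell^1$ methods.

3. *Statistical Literature.* The hardness of finding a sparse fit goes back to Natarajan [25]. Lower bounds for procedures that must return a sparse vector are given in [16, 17, 22, 29]. Bounds for separable penalties and for preconditioned Lasso programs are given in [30] and [18]. For unrestricted estimators, [6, 19] give evidence of a quadratic gap, based on a conjecture about sparse principal components. In all this work the design is constructed for the proof, and in the computational results it carries the hard instance. Here the design is fixed and classical, so the hardness must be carried by the signal alone. The positive results for random supports [8, 9] are consistent with ours, since our spikes and waves are strongly dependent.

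4. *Complexity Literature.* Interpolating parity on the typical values of a sum is the device by which Alman and Williams [2] showed that the Walsh–Hadamard matrix is not rigid. Our polynomial $\pi$ is taken from there, and the Taylor polynomial in Lemma 4 is an analytic version of it. Part (b) of that lemma is a smoothing calculation of the kind in [24], and the signal $\sin G$ is related to continuous learning with errors [5]. Hiding a small number under a large random one is standard in cryptography. So is the use of pseudorandom objects to defeat efficient inference [21, 27]. The new ingredients are the system of lines L1–L3, which fits random equations into a fixed dictionary, and its combination with a selection rule under which distinguishing advantages do not accumulate from line to line.

## References

[1] M. Alekhnovich, More on average case vs approximation complexity, *Proc. FOCS*, 2003.

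[2] J. Alman and R. Williams, Probabilistic rank and matrix rigidity, *Proc. STOC*, 2017.

[3] B. Applebaum and P. Raykov, Fast pseudorandom functions based on expander graphs, *Proc. TCC*, 2016.

[4] L. Birgé and P. Massart, Gaussian model selection, *J. Eur. Math. Soc.* **3** (2001).

[5] J. Bruna, O. Regev, M. J. Song and Y. Tang, Continuous LWE, *Proc. STOC*, 2021.

[6] R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, *Proc. COLT*, 2024.

[7] F. Bunea, A. B. Tsybakov and M. H. Wegkamp, Aggregation for Gaussian regression, *Ann. Statist.* **35** (2007).

[8] E. J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* **37** (2009).

[9] G. Chandrasekaran, R. Meka and K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211, 2025.

[10] S. S. Chen, D. L. Donoho and M. A. Saunders, Atomic decomposition by basis pursuit, *SIAM J. Sci. Comput.* **20** (1998).

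[11] R. R. Coifman and M. V. Wickerhauser, Entropy-based algorithms for best basis selection, *IEEE Trans. Info. Theory* **38** (1992).

[12] Q. Dao, Y. Ishai, A. Jain and H. Lin, Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN, *Proc. CRYPTO*, 2023.

[13] D. L. Donoho and X. Huo, Uncertainty principles and ideal atomic decomposition, *IEEE Trans. Info. Theory* **47** (2001).

[14] D. L. Donoho and I. M. Johnstone, Ideal denoising in an orthonormal basis chosen from a library of bases, *C. R. Acad. Sci. Paris* (I) **319** (1994).

[15] U. Feige, Relations between average case complexity and approximation complexity, *Proc. STOC*, 2002.

[16] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, *Proc. COLT*, 2015.

[17] A. Gupte, N. Vafa and V. Vaikuntanathan, Sparse linear regression and lattice problems, *Proc. TCC*, 2024.

[18] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, On the power of preconditioning in sparse linear regression, *Proc. FOCS*, 2021.

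[19] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, *Proc. COLT*, 2024.

[20] P. Kothari, R. Mori, R. O'Donnell and D. Witmer, Sum of squares lower bounds for refuting any CSP, *Proc. STOC*, 2017.

[21] M. Kharitonov, Cryptographic hardness of distribution-specific learning, *Proc. STOC*, 1993.

[22] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

[23] S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* **41** (1993).

[24] D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures, *SIAM J. Comput.* **37** (2007).

[25] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* **24** (1995).

[26] P. Raghavendra, S. Rao and T. Schramm, Strongly refuting random CSPs below the spectral threshold, *Proc. STOC*, 2017.

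[27] A. A. Razborov and S. Rudich, Natural proofs, *J. Comput. System Sci.* **55** (1997).

[28] T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* **50** (2022).

[29] Y. Zhang, M. J. Wainwright and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, *Proc. COLT*, 2014.

[30] Y. Zhang, M. J. Wainwright and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electron. J. Statist.* **11** (2017).
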